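Claude

*Autonomous unpublished manuscript*

41A10, 41A29, 41A46

# SHORT PROOFS FOR LOCALISED APPROXIMATION BY NEURAL NETWORKS

We give short, self-contained proofs of the bounds $cn^{s+\delta}$ and $cn^s\log n$ of Hahm and Hong for localised approximation by networks with one hidden layer. Neither bound is true in its full published generality. We prove the upper bound, in a stronger form, for the class defined by Hahm and Hong whenever $s\geqslant2$ or $\delta\geqslant1$. We prove the lower bound for the class used in their proof of it whenever $p<\infty$. Counterexamples show that the restrictions are necessary and that the two classes cannot be interchanged.

## 1. Introduction

How many neurons does a network with one hidden layer need in order to approximate a given class of functions to within $1/n$? For the first order Sobolev class on $[-1,1]^s$, Mhaskar [**9**] obtained the bound $O(n^s)$. In localised approximation, studied by Chui, Li and Mhaskar [**3, 4**], a function with small support must also be cheap to approximate. A support of diameter $\Delta$ meets $O((\Delta^s+n^{-s})n^s)$ cells of a grid of mesh $1/n$. One therefore allows $(\Delta^s+n^{-s})t$ neurons and asks how large $t$ must be.

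Extending [**4**], Hahm and Hong [**6**] stated two theorems. The first says that $t=cn^{s+\delta}$ suffices for a large family of smooth activation functions. The second says that $t\geqslant cn^s\log n$ is necessary when each neuron depends on fewer than $s$ linear forms. We know of no other proofs of these statements, and the published proofs have three defects.

* The approximation of a B-spline in [**6**, Lemma 4.1] holds on $[-1,1]^s$, but it is used at the points $n\mathbf x-\mathbf k$, which fill a cube of side $2n$.
* The norm defined in [**6**, Section 2] contains mixed derivatives, which are omitted in the proof of the lower bound.
* The lower bound is reduced to $p=1$ by Hölder's inequality, although the class of target functions also changes with $p$.

In this paper we prove both bounds by elementary arguments and show where they fail. For the upper bound, the argument of [**6**] rests on spline quasi-interpolation, Stein's extension theorem and the main theorem of [**9**]. We use none of these and build no local subnetworks. A function with small support is already within $1/n$ of zero, and every other function is allowed enough neurons to reproduce one global polynomial. For the lower bound, we average a single finite difference identity over its step lengths. This replaces an inductive construction and treats all finite $p$ at once.

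The polynomial comes from Jackson's kernel and Smolyak's truncation of tensor products [**12**], and it is turned into a network by Mhaskar's difference quotients [**9**]. For related uses of mixed smoothness in network approximation, see Blanchard and Bennouna [**1**]. The idea of annihilating a network by differences is already in [**6**, Lemma 4.3]. We prove what we need of these devices. Results from the literature are quoted only for the counterexamples.

## 2. Preliminaries

Throughout, $1\leqslant d\leqslant s$ and $n\geqslant1$ are integers, $1\leqslant p\leqslant\infty$, $Q=[-1,1]^s$ and $\|\cdot\|_p=\|\cdot\|_{L^p(Q)}$. The closed ball of radius $h$ about the origin is $B_h$, and $H$ is the characteristic function of $[0,\infty)$. For a multi-index $\mathbf k$ we write $|\mathbf k|=\sum k_i$. The letter $c$ denotes positive constants that depend only on $p$ and $s$ and may change at each occurrence.

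With derivatives taken in the weak sense, put
$$V^p:=\Big\{f:\sum_{\mathbf k\in\{0,1\}^s}\|D^{\mathbf k}f\|_p\leqslant1\Big\},\qquad U^p:=\Big\{f:\|f\|_p+\sum_{i=1}^s\|\partial_if\|_p\leqslant1\Big\}.$$
Here $V^p$ is the class defined in [**6**, Section 2], while $U^p$ is the unit ball of the usual Sobolev norm, which is the norm computed in [**6**, Lemma 4.4]. They coincide when $s=1$.

For $\phi:\mathbb R^d\to\mathbb R$ in $L^p_{loc}$, let $\Psi_{\phi;N}$ be the set of networks
$$\sum_{k=1}^Na_k\phi(A_k\mathbf x+\mathbf b_k),$$
where $a_k\in\mathbb R$, $\mathbf b_k\in\mathbb R^d$ and the $A_k$ are real $d\times s$ matrices. Let $\mathcal R_N$ be the larger set of sums $\sum_{k=1}^Ng_k(A_k\mathbf x)$ with arbitrary $g_k:\mathbb R^d\to\mathbb R$ in $L^p_{loc}$. A real $N$ is replaced by its integer part, and an empty sum is zero. (Our upper bounds always allow at least one neuron.)

Let $\Delta(f)$ be the diameter of the essential support of $f$, and let
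$$\Lambda(f,n,t):=\big(\Delta(f)^s+n^{-s}\big)t.$$
Following [**6**], for a class $W\subset L^p(Q)$ we define
$$\widetilde E_{\phi;n,p,s}(W):=\inf\Big\{t>0:\ \sup_{f\in W}\ \inf_{P\in\Psi_{\phi;\Lambda(f,n,t)}}\|f-P\|_p\leqslant1/n\Big\}.$$
The same formula with $\mathcal R_{\Lambda(f,n,t)}$ in place of $\Psi_{\phi;\Lambda(f,n,t)}$ defines $\widetilde\varepsilon_{n,p,s}(W)$. Clearly $\widetilde\varepsilon_{n,p,s}(W)\leqslant\widetilde E_{\phi;n,p,s}(W)$.

## 3. Main Results

The first two statements correspond to Theorems 3.1 and 3.2 of [**6**].

**Theorem 3.1.** *Let $1\leqslant d\leqslant s$ and $1\leqslant p\leqslant\infty$. Suppose that $\phi$ is infinitely differentiable near a point $\mathbf b\in\mathbb R^d$ and that*
$$D^{\mathbf k}\phi(\mathbf b)\neq0\quad\text{for all }\mathbf k\geqslant0.\tag{3.1}$$
*Then*
$$\widetilde E_{\phi;n,p,s}(V^p)\leqslant\max\big\{n^s,\ cn^2(\log2n)^{2s-2}\big\},\qquad n\geqslant1.$$
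*In particular, if $s\geqslant2$ and $\delta>0$, or if $s=1$ and $\delta\geqslant1$, then $\widetilde E_{\phi;n,p,s}(V^p)\leqslant c_\delta n^{s+\delta}$, where $c_\delta$ depends only on $\delta$, $p$ and $s$.*

Thus for $s\geqslant3$ the factor $n^\delta$ can be dropped altogether.

**Theorem 3.2.** *Let $1\leqslant d<s$ and $1\leqslant p<\infty$. Then*
$$\widetilde\varepsilon_{n,p,s}(U^p)\geqslant cn^s\log n,\qquad n\geqslant1.$$

The next result accounts for the cases that we have left out. It is not used in the proofs of the theorems.

**Proposition 3.3.** *The following hold for all sufficiently large $n$.*

(i) *The function $\phi(\mathbf y)=\exp(y_1+\dots+y_d)$ satisfies (3.1), and $\widetilde E_{\phi;n,p,s}(U^p)\geqslant cn^{s+1}$ for all $d$, $s$ and $p$.*

(ii) *If $d<s$ and $1\leqslant p\leqslant2$, then $\widetilde\varepsilon_{n,p,s}(U^p)\geqslant cn^{s+1/2}$.*

(iii) *If $d<s$, then $\widetilde\varepsilon_{n,p,s}(V^p)\leqslant cn^s$ for all $p$.*

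(iv) *If $d<s$, then $\widetilde\varepsilon_{n,\infty,s}(U^\infty)\leqslant cn^s$.*

**Remark.** The two assertions of [**6**] are therefore settled under either reading of the norm.

| | Class $V^p$ | Class $U^p$ |
|---|---|---|
| [**6**, Theorem 3.1] | true exactly when $s\geqslant2$ or $\delta\geqslant1$ | false for $\delta<1$, for all $d,s,p$ |
| [**6**, Theorem 3.2] | false for all $d<s$ and all $p$ | true exactly when $p<\infty$ |

By (ii), when $d<s$ and $p\leqslant2$, no choice of activation function gives the upper bound on $U^p$ with $\delta<1/2$.

## 4. Proofs

Theorem 3.1 needs two classical facts, whose short proofs we include.

**Lemma 4.1.** *There are polynomials $q_j$ of degree less than $2^{j+2}$ such that $\|q_j\|_{L^1([-3,3])}\leqslant c2^{-j}$ and $H=\sum_{j\geqslant1}q_j$ in $L^1([-3,3])$.*

PROOF: Let $m=2^j-1$. Since $m$ is odd, $\kappa(t)=\big(\sin(m\arcsin t)/t\big)^4$ is a polynomial of degree $4m-4$. We have $0\leqslant\kappa(t)\leqslant\min\{m^4,t^{-4}\}$ on $[-1,1]$, and $\kappa(t)\geqslant(2m/\pi)^4$ for $|t|\leqslant1/m$. Hence $r_j(x):=\int_{-1}^{x/3}\kappa\big/\int_{-1}^1\kappa$ satisfies
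$$\|H-r_j\|_{L^1([-3,3])}=\frac{3\int_{-1}^1|t|\kappa(t)\,dt}{\int_{-1}^1\kappa(t)\,dt}\leqslant\frac{cm^2}{m^3}\leqslant c2^{-j}.$$
Take $q_j=r_j-r_{j-1}$, with $r_0=0$. ∎

**Lemma 4.2.** *Let $\phi$ be as in Theorem 3.1. A polynomial of degree less than $m_i$ in $x_i$, $1\leqslant i\leqslant s$, is a uniform limit on $Q$ of networks in $\Psi_{\phi;m_1\cdots m_s}$.*

PROOF: Put $\sigma(t)=\phi(\mathbf b+(t,0,\dots,0))$. For each $\mathbf w\in\mathbb R^s$, the function $\sigma(\mathbf w\cdot\mathbf x)$ is a single neuron. Its difference quotients in $\mathbf w$ at $\mathbf w=0$ satisfy
$$\eta^{-|\mathbf k|}\sum_{0\leqslant\mathbf l\leqslant\mathbf k}(-1)^{|\mathbf k-\mathbf l|}\binom{\mathbf k}{\mathbf l}\sigma(\eta\,\mathbf l\cdot\mathbf x)\longrightarrow\sigma^{(|\mathbf k|)}(0)\,\mathbf x^{\mathbf k}\qquad(\eta\to0)$$
uniformly on $Q$, and $\sigma^{(|\mathbf k|)}(0)\ne0$ by (3.1). All the required monomials use the same $m_1\cdots m_s$ neurons $\sigma(\eta\,\mathbf l\cdot\mathbf x)$, $0\leqslant l_i<m_i$. ∎

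PROOF OF THEOREM 3.1: Let $f\in V^p$ and $\Delta=\Delta(f)$.

Suppose first that $\Delta^s\leqslant1/n$. If an absolutely continuous function $u$ on $[-1,1]$ vanishes outside a subinterval of length $\Delta\leqslant1$, then it vanishes at an endpoint of that subinterval, and Hölder's inequality gives $\|u\|_{L^p}\leqslant\Delta\|u'\|_{L^p}$. Applying this in each variable in turn, we get
$$\|f\|_p\leqslant\Delta\|\partial_1f\|_p\leqslant\dots\leqslant\Delta^s\|\partial_1\cdots\partial_sf\|_p\leqslant1/n.$$
So the zero network suffices.

Suppose now that $\Delta^s>1/n$, so that $\Lambda(f,n,t)\geqslant t/n$. Reflect $f$ evenly in the faces of $Q$, one variable at a time, and multiply by a fixed smooth function that equals $1$ on $Q$ and is supported in $(-2,2)^s$. Call the result $\widetilde f$, and put $g=\partial_1\cdots\partial_s\widetilde f$. No variable is differentiated twice, so the reflections create no singular terms and $\|g\|_{L^p(\mathbb R^s)}\leqslant c$. Integrating $g$ once in each variable and using Lemma 4.1, we have on $Q$
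$$f=(H\otimes\dots\otimes H)*g=\sum_{j_1,\dots,j_s\geqslant1}f_{\mathbf j},\qquad f_{\mathbf j}:=(q_{j_1}\otimes\dots\otimes q_{j_s})*g.\tag{4.1}$$
Only the values of the kernels on $[-3,3]^s$ occur here. By Young's inequality, the series therefore converges in $L^p(Q)$ and $\|f_{\mathbf j}\|_p\leqslant c2^{-|\mathbf j|}$.

Each $f_{\mathbf j}$ is a polynomial of degree less than $2^{j_i+2}$ in $x_i$. By Lemma 4.2 it is a uniform limit of networks with $4^s2^{|\mathbf j|}$ neurons. At most $l^{s-1}$ indices have $|\mathbf j|=l$. Hence, for $L\geqslant1$, the sum $\sum_{|\mathbf j|\leqslant L}f_{\mathbf j}$ is a uniform limit of networks with $N\leqslant cL^{s-1}2^L$ neurons, and its distance from $f$ is at most $cL^{s-1}2^{-L}$.

Take the least $L\geqslant1$ for which this last bound is at most $1/n$. Then $L\leqslant c\log2n$ and $2^L\leqslant cnL^{s-1}$, so $N\leqslant cn(\log2n)^{2s-2}$. The value $t=\max\{n^s,nN\}$ serves in both cases. ∎

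For Theorem 3.2 we show that a network with few neurons cannot be concentrated on a small ball, and then test it against a narrow bump.

**Lemma 4.3.** *Let $d<s$, $1\leqslant p<\infty$ and $0<h\leqslant1/2$, and let $m\geqslant1$ be an integer. Every $P\in\mathcal R_m\cap L^p(Q)$ satisfies*
$$\|P\|_{L^p(B_h)}\leqslant2^m(4mh)^{1/p}\|P\|_p.$$

PROOF: Write $P(\mathbf x)=\sum_{k=1}^mg_k(A_k\mathbf x)$ and choose unit vectors $\mathbf u_k$ with $A_k\mathbf u_k=0$. For real $t_1,\dots,t_m$ and $S\subset\{1,\dots,m\}$, put $\mathbf v_S=\sum_{k\in S}t_k\mathbf u_k$. Then
$$\sum_S(-1)^{|S|}P(\mathbf x+\mathbf v_S)=0,\tag{4.2}$$
because for $k\notin S$ the contributions of the $k$th neuron to $S$ and to $S\cup\{k\}$ cancel.

Choose the $t_k$ independently and uniformly in $[0,1/(2m)]$, so that $B_h+\mathbf v_S\subset Q$. Fix $\mathbf y\in Q$, a nonempty $S$ and $k\in S$. Given the other steps, the condition $\mathbf y\in B_h+\mathbf v_S$ confines $t_k$ to an interval of length at most $2h$, so it has probability at most $4mh$. By Fubini's theorem,
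$$\mathbb E\,\|P\|^p_{L^p(B_h+\mathbf v_S)}\leqslant4mh\,\|P\|_p^p.$$
By (4.2), $\|P\|_{L^p(B_h)}\leqslant\sum_{S\neq\emptyset}\|P\|_{L^p(B_h+\mathbf v_S)}$. Take expectations and apply Jensen's inequality. ∎

Fix a nonzero smooth function $F$ supported in $B_1$, and write $F_h(\mathbf x)=F(\mathbf x/h)$.

**Lemma 4.4.** *For each $K\geqslant1$ there is $a=a(K,p,s)\geqslant2$ with the following property. Let $n\geqslant a$, $h=a/n$ and $M\geqslant0$. If $\|F_h\|_p\leqslant K\|F_h-P\|_p$ for all $P\in\mathcal R_M$, then*
$$\widetilde\varepsilon_{n,p,s}(U^p)\geqslant\frac{n^sM}{(2a)^s+1}.$$
*The same holds with $\Psi_{\phi;M}$ and $\widetilde E_{\phi;n,p,s}$ in place of $\mathcal R_M$ and $\widetilde\varepsilon_{n,p,s}$.*

PROOF: Take $a=2K\big(1+\sum_i\|\partial_iF\|_p/\|F\|_p\big)$. By scaling, $f=2KF_h/(n\|F_h\|_p)$ belongs to $U^p$. Its distance from the networks with at most $M$ neurons is at least $2/n$. Accuracy $1/n$ therefore requires $M<\Lambda(f,n,t)\leqslant\big((2a)^s+1\big)n^{-s}t$. ∎

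PROOF OF THEOREM 3.2: Take $a$ from Lemma 4.4 with $K=2$. Let $n\geqslant a^2$, $h=a/n$ and $M=\log(1/h)/(p\log16)$. If $1\leqslant m\leqslant M$, then $h^{1/p}\leqslant16^{-m}$, so $2^m(4mh)^{1/p}\leqslant4m8^{-m}\leqslant1/2$. For $P\in\mathcal R_m\cap L^p(Q)$, Lemma 4.3 gives $\|P\|_{L^p(B_h)}\leqslant\frac12\|P\|_p$, and hence $\|P\|_{L^p(B_h)}\leqslant\|P\|_{L^p(Q\setminus B_h)}$. Since $F_h$ vanishes outside $B_h$,
$$\|F_h\|_p\leqslant\|F_h-P\|_p+\|P\|_{L^p(B_h)}\leqslant2\|F_h-P\|_p.\tag{4.3}$$
Lemma 4.4 now gives $\widetilde\varepsilon_{n,p,s}(U^p)\geqslant cn^s\log(n/a)\geqslant cn^s\log n$.

For $2\leqslant n<a^2$, the constant function of norm $1$ needs at least one neuron, so $\widetilde\varepsilon_{n,p,s}(U^p)\geqslant c$, which is enough. The case $n=1$ is trivial. ∎

Both theorems are now proved. The rest of the paper concerns the counterexamples.

PROOF OF PROPOSITION 3.3: (i) We use the following theorem of Borwein and Erdélyi [**2**, Theorem 1]. There is an absolute constant $\gamma$ such that, if $T(t)=\sum_{k=1}^ma_ke^{\lambda_kt}$ with $a_k,\lambda_k\in\mathbb R$, and $|T|\leqslant1$ on $[-1,1]$ outside a set of measure at most $\eta\in(0,1/2]$, then $|T(0)|\leqslant e^{\gamma m\eta}$.

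Let $h\leqslant1/12$, $m\leqslant1/h$ and $P\in\Psi_{\phi;m}$. For fixed $x_2,\dots,x_s$, the function $T(t)=P(t,x_2,\dots,x_s)$ is such an exponential sum. Let $A$ be its $L^p$ norm on $\{h<|t|\leqslant1\}$. By Chebyshev's inequality (trivially if $p=\infty$), $|T|\leqslant h^{-1/p}A$ on $[-1,1]$ outside a set of measure at most $3h$.

For $|y|\leqslant h$, the quoted theorem, applied to $T(y+t/2)$ with $\eta=6h$, gives $|T(y)|\leqslant e^{6\gamma}h^{-1/p}A$. Thus $\|T\|_{L^p([-h,h])}\leqslant2e^{6\gamma}A$. Taking $L^p$ norms in the other variables, we get
$$\|P\|_{L^p(B_h)}\leqslant2e^{6\gamma}\|P\|_{L^p(Q\setminus B_h)}.$$
Arguing as in (4.3), we may apply Lemma 4.4 with $K=1+2e^{6\gamma}$ and $M=1/h$.

(ii) The argument uses the fact that a ridge function occupies a thin set of frequencies, as in Eldan and Shamir [**5**]. For $p=2$ and $d=1$, see also the estimate for dilated radial bumps in Wang [**13**, Lemma 4.1].

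Let $h\leqslant1/2$ and $P\in\mathcal R_m\cap L^p(Q)$. In (4.2), take the $t_k$ independent with the triangular density on $[-1/(2m),1/(2m)]$, and put
$$G(\mathbf x)=\mathbb E\sum_S(-1)^{|S|}F_h(\mathbf x-\mathbf v_S).$$
Then $G$ is supported in $Q$, and $\int GP=0$ by (4.2). Its Fourier transform is
$$\widehat G(\xi)=\widehat F_h(\xi)\prod_{k=1}^m\big(1-\omega(\mathbf u_k\cdot\xi)\big),\qquad\omega(r)=\Big(\frac{\sin(r/(4m))}{r/(4m)}\Big)^2.$$
Since $0\leqslant\omega\leqslant1$, we have $|\widehat F_h-\widehat G|^p\leqslant|\widehat F_h|^p\sum_k\omega(\mathbf u_k\cdot\xi)$. Moreover $\int\omega=4\pi m$, and the integral of $|\widehat F_h|^p$ over any hyperplane is at most $ch^{sp-s+1}$. With $1/p+1/p'=1$, the Hausdorff–Young inequality gives
$$\|F_h-G\|_{p'}\leqslant c(m^2h)^{1/p}h^{s/p'}.$$
If $m^2h$ is below a small constant, it follows that $\int F_hG\geqslant ch^s$ and $\|G\|_{p'}\leqslant ch^{s/p'}$. Therefore
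$$\|F_h-P\|_p\geqslant\frac{\int(F_h-P)G}{\|G\|_{p'}}\geqslant c\|F_h\|_p,$$
and Lemma 4.4 applies with $M=ch^{-1/2}$.

(iii) The terms of (4.1) with $\max_ij_i\leqslant L$ approximate $f\in V^p$ to within $c2^{-L}$. So $f$ is within $1/n$ of a polynomial of total degree at most $\nu$, where $\nu\leqslant cn$.

It is well known that such a polynomial lies in $\mathcal R_N$ with $N=(\nu+1)^{s-1}$; see [**10**]. Indeed, by Lagrange interpolation in $\mathbf w$, each monomial of degree $k\leqslant\nu$ is a linear combination of the powers $(x_1+w_2x_2+\dots+w_sx_s)^k$ with $\mathbf w\in\{0,\dots,\nu\}^{s-1}$. The two cases in the proof of Theorem 3.1 now show that $t=\max\{n^s,nN\}\leqslant cn^s$ suffices.

(iv) We adapt the Radon transform argument of Mao, Siegel and Xu [**8**], keeping track of the size of the support. We quote the case $k=0$ of Siegel [**11**, Theorem 2]; see also [**7**]. For every probability measure $\tau$ on $\mathbb S^{s-1}\times[-1,1]$ and every integer $m\geqslant1$, there is a probability measure $\tau'$ supported on at most $m$ points such that
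$$\sup_{\mathbf y\in B_1}\Big|\int H(\theta\cdot\mathbf y-t)\,d(\tau-\tau')(\theta,t)\Big|\leqslant cm^{-(s+1)/(2s)}.\tag{4.4}$$

Let $u$ be a $1$-Lipschitz function on $\mathbb R^s$ supported in $B_R$, where $R\geqslant1$. Its convolution $v$ with the standard Gaussian density satisfies $|u-v|\leqslant\sqrt s$. Fourier inversion in polar coordinates gives
$$v(\mathbf y)=c\int_{\mathbb S^{s-1}}g_\theta(\theta\cdot\mathbf y)\,d\theta,\qquad g_\theta(t)=\int_{\mathbb R}|r|^{s-1}e^{-r^2/2}\,\widehat u(r\theta)e^{irt}\,dr,$$
where $g_\theta$ is real and vanishes at infinity. By the Cauchy–Schwarz inequality and Plancherel's theorem,
$$\begin{aligned}\Big(\iint|g_\theta'(t)|\,dt\,d\theta\Big)^2&\leqslant\frac cR\iint(R^2+t^2)|g'_\theta(t)|^2\,dt\,d\theta\\&\leqslant\frac cR\int_{\mathbb R^s}\big(R^2|\xi|^2|\widehat u|^2+|\widehat u|^2+|\xi|^2|\nabla\widehat u|^2\big)\,d\xi\leqslant cR^{s+1}.\end{aligned}$$
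In the second step the Gaussian absorbs the remaining powers of $|r|$. The third step holds because $R\nabla u$, $u$ and $\nabla(y_iu)$ are bounded by $cR$ and supported in $B_R$. Consequently
$$v(\mathbf y)=\int H(\theta\cdot\mathbf y-t)\,d\mu(\theta,t)$$
for a signed measure $\mu$ of total variation at most $cR^{(s+1)/2}$.

On any ball $B_\rho$, the part of $\mu$ with $|t|>\rho$ contributes a constant. Rescale $B_\rho$ to $B_1$, which leaves $H$ unchanged, and apply (4.4) with $m=\lceil R^s\rceil$ to the positive and negative parts of the rest of $\mu$. We obtain an element of $\mathcal R_{2m+1}$ that is within $c_1$ of $u$ on $B_\rho$, where $c_1$ depends only on $s$.

Finally, let $0\neq f\in U^\infty$ and $\Delta=\Delta(f)$, and let $\mathbf x_0$ lie in the support of $f$. Then $f$ is $1$-Lipschitz and $|f|\leqslant\Delta$. It remains $1$-Lipschitz if we set $f(\mathbf x)=0$ for all $\mathbf x\in\mathbb R^s$ with $|\mathbf x-\mathbf x_0|\geqslant2\Delta$, and it then has a $1$-Lipschitz extension to $\mathbb R^s$. Apply the preceding paragraph to
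$$u(\mathbf y)=c_1n\,f\big(\mathbf x_0+\mathbf y/(c_1n)\big),\qquad R=1+2c_1n\Delta,\qquad\rho=2\sqrt s\,c_1n.$$
This approximates $f$ uniformly on $Q$ to within $1/n$, using at most $cR^s\leqslant\Lambda(f,n,cn^s)$ neurons. ∎

## References

[1] M. Blanchard and M.A. Bennouna, 'The representation power of neural networks: breaking the curse of dimensionality', arXiv:2012.05451 (2020).

[2] P. Borwein and T. Erdélyi, 'Pointwise Remez- and Nikolskii-type inequalities for exponential sums', *Math. Ann.* **316** (2000), 39–60.

[3] C.K. Chui, X. Li and H.N. Mhaskar, 'Neural networks for localized approximation', *Math. Comp.* **63** (1994), 607–623.

[4] C.K. Chui, X. Li and H.N. Mhaskar, 'Limitations of the approximation capabilities of neural networks with one hidden layer', *Adv. Comput. Math.* **5** (1996), 233–243.

[5] R. Eldan and O. Shamir, 'The power of depth for feedforward neural networks', in *Proceedings of the 29th Conference on Learning Theory* (2016), 907–940.

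[6] N. Hahm and B.I. Hong, 'Extension of localised approximation by neural networks', *Bull. Austral. Math. Soc.* **59** (1999), 121–131.

[7] L. Ma, J.W. Siegel and J. Xu, 'Uniform approximation rates and metric entropy of shallow neural networks', *Res. Math. Sci.* **9** (2022), Paper 46.

[8] T. Mao, J.W. Siegel and J. Xu, 'Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform', arXiv:2408.10996 (2024).

[9] H.N. Mhaskar, 'Neural networks for optimal approximation of smooth and analytic functions', *Neural Computation* **8** (1996), 164–177.

[10] A. Pinkus, 'Approximation theory of the MLP model in neural networks', *Acta Numerica* **8** (1999), 143–195.

[11] J.W. Siegel, 'Optimal approximation of zonoids and uniform approximation by shallow neural networks', arXiv:2307.15285 (2023).

[12] S.A. Smolyak, 'Quadrature and interpolation formulas for tensor products of certain classes of functions', *Dokl. Akad. Nauk SSSR* **148** (1963), 1042–1045.

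[13] Y. Wang, 'Sharp approximation rates for shallow ReLU neural networks on critical Besov classes', arXiv:2609.06418 (2026).
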